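# The Non-Rectangularity Error Is Reducible: Tight Oracle Complexity of Worst-Case Kernel Optimization with General Policy Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem obtained by reversing the order of optimization in a robust Markov decision process. The task is to find the mixture of $d$ basis kernels, within a convex non-rectangular set, on which the best policy of a given class does worst. The Frank–Wolfe guarantee of Satheesh et al. (2026) for this problem contains an error that they call irreducible. We remove the error and determine what removing it costs. For arbitrary policy classes and state spaces, the number of oracle calls necessary and sufficient for accuracy $\epsilon$ is
$$\exp\big(\Theta(H^2\epsilon^{-2}\log^2 d)\big)$$
for normalized discounted returns with horizon $H$. It is $\exp(\Theta(H^2\epsilon^{-3}\log^2 d))$ for average rewards with bias span $H$. With $S\ge d^2$ states, each exponent is replaced by its minimum with $H\epsilon^{-2}\log d\log S$. The upper bounds come from a branching multiplicative-weights algorithm and need no mismatch coefficient or policy smoothness. The lower bounds are unconditional. They apply to randomized algorithms for small $\epsilon$, once $d$ is polynomially large in $H/\epsilon$, and they hold even for robust evaluation of one policy.

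## 1 Introduction

A robust Markov decision process (RMDP) evaluates decisions against the least favorable kernel in an uncertainty set. When one parameter vector governs the dynamics at all states, that set is typically non-rectangular. Dynamic programming then fails, and even evaluating a fixed policy is NP-hard (Wiesemann et al., 2013).

Satheesh et al. (2026) handle general policy classes and infinite state spaces by placing the adversary in the outer loop. They parameterize the kernel linearly by $\xi\in\Xi$, assume an oracle for non-robust policy optimization, and minimize
$$F(\xi)=\max_{\pi\in\Pi}J(\pi,\xi).$$
Their bound on $F(\hat\xi)-\min_\Xi F$ contains a term proportional to $D\delta_\Xi$. Here $D$ is a distribution mismatch coefficient and $\delta_\Xi$ measures non-rectangularity. They regard this term as unavoidable because strong duality fails. However, $F(\hat\xi)-\min_\Xi F$ is purely an optimization error, and it involves no exchange of minimum and maximum. A grid search removes it, at a cost exponential in the dimension.

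> *RQ1: Can the non-rectangularity error be removed with subexponentially many oracle calls, for every policy class and state space?*

They also treat average rewards through a discounted problem of horizon about $H/\epsilon$, and identify this reduction as the main source of their large bounds.

> *RQ2: What is the exact cost of removing the error, and is it really higher for average rewards?*

### 1.1 Challenges and Contributions

The function $F$ is a supremum of arbitrarily many non-convex functions, and an oracle call reveals only one of them. Enumerating sparse mixtures does not work. A supremum of affine functions can already equal $\|\xi-\xi^*\|_1$, whose near-minimizers need not be sparse.

We enumerate short sequences of *updates* instead. A gradient step averages local directions over the states visited under the current model. Global progress would follow from averaging under the unknown optimal model. We show that a single local direction already makes progress, and that it can be named by a short word of basis indices. Trying all such words gives the algorithm.

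- **Global optimization without an error floor.** Quasi-polynomially many calls suffice for any policy class, state space and closed convex set of mixture weights.
- **Matching lower bounds.** The exponent is optimal up to an absolute constant, jointly in $d$, $S$, $H$ and $\epsilon$.
- **A separation between the criteria.** With polynomially many states, the discounted and average-reward exponents agree. With unrestricted state spaces, the average-reward exponent is larger by a factor $\Theta(1/\epsilon)$.

| Reference | Policies | States | Calls or iterations | Extra error |
|---|---|---|---|---|
| Li et al. (2023), Langevin | One | Finite | $\exp(\mathrm{poly}(d))$ | None |
| Li et al. (2023), Frank–Wolfe | One | Finite | Polynomial | Non-rectangularity |
| Satheesh et al. (2026) | General | Any | Polynomial | Non-rectangularity |
| **This work, discounted** | **Any class** | **Any** | $\exp\Theta(H^2\epsilon^{-2}\log^2d)$ | **None** |
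| **This work, average** | **Any class** | **Any** | $\exp\Theta(H^2\epsilon^{-3}\log^2d)$ | **None** |

*Table 1: Guarantees for finding a worst-case kernel. The polynomial bounds also depend on problem constants. Li et al. allow general affine parameterizations, whereas our weights are nonnegative.*

## 2 Related Work

**Non-Rectangular Robust MDPs.** Li et al. (2023) introduced the degree of non-rectangularity and the first two methods in Table 1. Wang et al. (2025) treat tabular average-reward problems. Exact robust evaluation is $\forall\mathbb R$-complete (Suilen and Pérez, 2026). For finite weakly communicating models, Wang and Si (2026) show that the infimum of the optimal gains equals the robust average reward over history-dependent policies. In that setting, with $\Pi$ unrestricted, $\min F$ is the robust value itself.

**Optimization over the Simplex.** Approximation schemes are known for bounded polynomials of fixed degree and related bilinear problems (de Klerk et al., 2006; Barman, 2015; Brandão and Harrow, 2015). Bernasconi et al. (2026) give a unified quasi-polynomial framework. For one policy with fixed horizon and accuracy, the return is close to such a polynomial, so these works anticipate a quasi-polynomial bound in that special case. Our objective is a supremum over an unrestricted family available only through an oracle, and we determine the dependence on the horizon. The related hardness results of Hazan and Krauthgamer (2011) and Aaronson et al. (2014) are conditional and have no horizon parameter.

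**Techniques.** We use the performance difference identity (Kakade and Langford, 2002), a total-variance argument in the style of Azar et al. (2013), and the Prod update (Cesa-Bianchi et al., 2007). Describing an unknown object by the short list of tests on which a learner is corrected appears in Aaronson (2005) and Hardt and Rothblum (2010). Our discounted reduction follows Wang et al. (2022). The lower bound combines the approximate-fingerprint method of Angluin (1990) with Riesz products and biased submatrices of a random matrix.

## 3 Formulation

### 3.1 Robust MDPs with Linear Mixture Kernels

Let $\mathcal S$ be a measurable state space, $\mathcal A$ a finite action set, $r$ a reward function and $\rho$ an initial distribution. Given transition kernels $P_1,\dots,P_d$, put
$$P_\xi=\sum_{i=1}^d\xi_iP_i,\qquad \xi\in\Xi\subseteq\Delta_d,$$
where $\Delta_d$ is the probability simplex and $\Xi$ is nonempty, closed and convex. This is the linear mixture model (see Liu and Xu, 2025), with the same weights at every state and time. A transition draws an index $i\sim\xi$ and then applies $P_i$.

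Let $\Pi$ be any nonempty class of stationary policies. For $\pi\in\Pi$, write $P_i^\pi$ and $P_\xi^\pi$ for the induced state kernels. For a temperature $\tau\ge0$, define
$$r^\pi(s)=\sum_a\pi(a\mid s)\big(r(s,a)-\tau\log\pi(a\mid s)\big).$$
We assume $0\le r^\pi\le1$. For rewards in $[0,1]$, this holds after dividing $r$ and $\tau$ by $1+\tau\log|\mathcal A|$. Logarithms are natural, and $\operatorname{sp}(v)=\sup v-\inf v$.

### 3.2 Discounted and Average Rewards

For a discount factor $\gamma$, set $T=1/(1-\gamma)$ and
$$V^\pi_\xi=\sum_{t\ge0}\gamma^t(P^\pi_\xi)^tr^\pi,\qquad J(\pi,\xi)=(1-\gamma)\,\rho V^\pi_\xi\in[0,1].$$
Under the **discounted criterion**, $F(\xi)=\sup_{\pi\in\Pi}J(\pi,\xi)$ and $H=T$. Under the **average-reward criterion**, $F(\xi)=\sup_{\pi\in\Pi}g(\pi,\xi)$, with $g$ and $H$ as follows.

**Assumption 3.1 (Bounded Span).** There is a known $H\ge1$ such that, for all $\pi\in\Pi$ and $\xi\in\Xi$, the equation $g+h=r^\pi+P^\pi_\xi h$ has a solution with constant $g=g(\pi,\xi)$ and $\operatorname{sp}(h)\le H$.

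An *$\epsilon$-minimizer* is a point $\hat\xi\in\Xi$ with $F(\hat\xi)\le\inf_\Xi F+\epsilon$. When $\Pi$ is a singleton, finding one is robust policy evaluation.

### 3.3 Oracles

An algorithm knows the basis kernels, $r$, $\rho$ and $\tau$, and has unlimited computation. It accesses $\Pi$ and $\Xi$ through two oracles.

1. **PolicyOracle**$(\xi)$ returns a policy attaining $F(\xi)$, which we assume exists. Our upper bounds also allow approximate answers.
2. **ConvexOracle**$(f)$ returns a minimizer over $\Xi$ of a lower semicontinuous convex function $f$. This includes projections and Frank–Wolfe steps.

**Definition 3.2.** For $S\le\infty$, let $Q^*(d,S,H,\epsilon)$ be the least number of calls with which a randomized algorithm finds an $\epsilon$-minimizer with probability at least $1/2$. It must do so on every instance with at most $S$ states and for all valid oracles. The value $S=\infty$ places no restriction on the state space.

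Our algorithm uses the second oracle only for the projection $\operatorname{Proj}(y)=\arg\min_{\xi\in\Xi}\mathrm{KL}(\xi\|y)$. The Pythagorean inequality of Csiszár (1975) gives, for $y\in\Delta_d$,
$$\mathrm{KL}(\xi^*\|\operatorname{Proj}(y))\le\mathrm{KL}(\xi^*\|y)\qquad\text{for all }\xi^*\in\Xi.\tag{1}$$

## 4 Optimization of the Mixture Weights

Sections 4–6 concern the discounted criterion. Fix $\pi$ and $\xi$, write $V=V^\pi_\xi$, and let $W\ge1$ satisfy $\operatorname{sp}(V)\le W$.

### 4.1 Probes

A *probe* $w$ names a state distribution $\nu_w$ and has an integer cost $c(w)\ge1$. We use one of two families, each with a constant $\bar c$.

- **Word probes.** Here $w=(i_1,\dots,i_t)$ is a possibly empty word over $[d]$, and $\nu_w=\rho P^\pi_{i_1}\cdots P^\pi_{i_t}$. Set $c(w)=t+1$ and $\bar c=T$.
- **State probes**, for finite $\mathcal S$. Here $w$ is a state and $\nu_w$ is the point mass at $w$. Set $c(w)=\bar c=1$.

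Each probe defines a direction $\ell_w\in[-W,W]^d$ by
$$q_w(i)=\gamma\,\nu_wP_i^\pi V,\qquad \ell_w(i)=q_w(i)-\langle\xi,q_w\rangle.$$

### 4.2 Global Progress without Gradient Dominance

Fix a comparator $\xi^*\in\Xi$ and put
$$b(w)=\sum_i\xi_i^*\ell_w(i),\qquad m(w)=\sum_i\xi_i^*\ell_w(i)^2,\qquad b^-=\max\{-b,0\}.$$

**Lemma 4.1 (Drift and Second Moment).** There is a distribution $\mu$ on probes with $\mathbb E_\mu c=\bar c$ and
$$\mathbb E_\mu b=J(\pi,\xi^*)-J(\pi,\xi),\qquad \mathbb E_\mu m\le2W\,(1+\mathbb E_\mu b^-).$$

Thus the second moment exceeds $O(W)$ only when there is a correspondingly large drift to exploit.

Let $\epsilon\in(0,1]$ and set
$$\eta=\frac{\epsilon}{16W},\qquad \kappa=\frac{\epsilon^2}{64W\bar c}.$$
Given an estimate $\hat q$ of $q_w$, define
$$\operatorname{Update}(\xi,\hat q)=\operatorname{Proj}(y),\qquad y_i=\xi_i\big(1-\eta(\hat q(i)-\langle\xi,\hat q\rangle)\big).$$

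**Lemma 4.2 (One Probe Makes Progress).** Suppose that $J(\pi,\xi)\ge J(\pi,\xi^*)+\epsilon/2$ and $\mathrm{KL}(\xi^*\|\xi)<\infty$. Then there is a probe $w$ such that every $\hat q$ with $\|\hat q-q_w\|_\infty\le\epsilon/64$ satisfies
$$\mathrm{KL}\big(\xi^*\|\operatorname{Update}(\xi,\hat q)\big)\le\mathrm{KL}(\xi^*\|\xi)-\kappa\,c(w).$$

Both lemmas are proved in Appendix A. Progress is proportional to the cost of the probe, so long words need no separate truncation.

## 5 Algorithm

**Algorithm 1: Branching Multiplicative Weights**

Set $L=\lceil\kappa^{-1}\log d\rceil$. The procedure $\operatorname{Visit}(\xi,j)$, where $j$ is the cost spent so far, does the following.

1. Compute $\pi=\operatorname{PolicyOracle}(\xi)$. Record $\xi$ with an estimate $\hat J$ of $J(\pi,\xi)$.
2. For every probe $w$ with $j+c(w)\le L$, compute an estimate $\hat q_w$ for the pair $(\pi,\xi)$ and run $\operatorname{Visit}(\operatorname{Update}(\xi,\hat q_w),\,j+c(w))$.

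Run $\operatorname{Visit}(\operatorname{Proj}(\mathbf 1/d),0)$ and return the recorded point $\hat\xi$ with the smallest $\hat J$.

**Theorem 5.1 (Convergence of Algorithm 1).** Suppose that at every visit the returned policy satisfies $J(\pi,\xi)\ge F(\xi)-\epsilon/4$ and $\operatorname{sp}(V^\pi_\xi)\le W$. Suppose also that all estimates have entrywise error at most $\epsilon/64$. Then
$$F(\hat\xi)\le\inf_\Xi F+\tfrac78\epsilon.$$
The number of visits is at most $2(d+1)^L$ with word probes, and at most $2S^L$ with state probes on $S\ge2$ states. Each visit uses one call to each oracle.

**Proof Sketch.** The initial divergence from any comparator is at most $\log d$. Along one branch, Lemma 4.2 lowers it by $\kappa$ per unit of cost until a good point is reached. That branch therefore fits within the budget. Appendix B gives the full proof.

## 6 Stochastic Estimation

With word probes, a simulator can replace knowledge of the model.

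**Lemma 6.1 (Sample Complexity).** Suppose that we can sample from $\rho$ and each $P_i^\pi$, and evaluate $r^\pi$. Let $Q$ be the number of visits. With probability at least $1-p$, all estimates have the accuracy required by Theorem 5.1, using in expectation
$$O\big(d\,(L+T)\,T^2\epsilon^{-2}\log(dQ/p)\big)$$
transitions per visit, in addition to the oracle calls.

No mixing time or lower bound on transition probabilities is needed. The proof is in Appendix B.

## 7 Global Guarantees and Their Optimality

Put $T_{\rm eff}=H$ for the discounted criterion and $T_{\rm eff}=H/\epsilon$ for the average-reward criterion. Define
$$\mathcal E=\frac{H\log d}{\epsilon^2}\,\min\{\log S,\ T_{\rm eff}\log d\}.$$

**Theorem 7.1 (Upper Bound).** Let $d,S\ge2$ and $\epsilon\in(0,1]$. Under either criterion, $\exp(O(\mathcal E))$ calls suffice to find an $\epsilon$-minimizer. This remains true if the policy oracle has error $\epsilon/8$.

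**Theorem 7.2 (Lower Bound).** There is an absolute constant $C$ with the following property. Let
$$H\ge64,\qquad 0<\epsilon\le10^{-5},\qquad d\ge(H/\epsilon)^C,\qquad d^2\le S\le\infty,$$
and fix $\tau\in[0,\epsilon]$. Under either criterion, finding an $\epsilon$-minimizer with probability $1/2$ requires $\exp(\Omega(\mathcal E))$ calls. This holds with two actions in each of the following cases:

- **(a)** $\Xi$ is a known polytope, and $\Pi$ is affinely parameterized by a polytope.
- **(b)** $\Pi$ is a single known policy, and $\Xi$ is a polytope.

**Corollary 7.3 (Oracle Complexity).** In the range of Theorem 7.2, $\log Q^*(d,S,H,\epsilon)=\Theta(\mathcal E)$, with absolute implied constants.

In particular, an error floor is unavoidable with $\mathrm{poly}(d)$ calls, even at a fixed horizon. A quasi-polynomial budget reaches any fixed accuracy.

**Proof Sketch.** Theorem 7.1 follows from Theorem 5.1 and a discounted reduction (Appendix B). For Theorem 7.2, the basis indices are the entries of a sign matrix. The MDP records $N$ columns and then takes majority votes over $B\asymp H$ rows, which amplifies a bias $\delta$ to about $\delta\sqrt{BN}$. At least half of all sets of $k\asymp\delta^{-2}\log d$ rows can realize that bias, but no diffuse row distribution can. We hide one such set in an oracle, so that each answer excludes only a $d^{-\Omega(k)}$ fraction of the candidates. The memory $N$ is limited by $T_{\rm eff}$ and by $\log S/\log d$. Appendix C gives the full proof.

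## 8 Conclusion

For linear mixture kernels, the non-rectangularity error in minimizing $F$ can be removed at quasi-polynomial cost. Branching multiplicative weights does so for arbitrary policy classes and state spaces. No method using the same oracles improves its exponent by more than a constant factor.

## References

- Aaronson, S. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.
- Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. *CCC*, 2014.
- Angluin, D. Negative results for equivalence queries. *Machine Learning*, 1990.
- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Barman, S. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
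- Bernasconi, M., Castiglioni, M., Celli, A., and Farina, G. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.
- Brandão, F. G. S. L. and Harrow, A. W. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- de Klerk, E., Laurent, M., and Parrilo, P. A. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoretical Computer Science*, 2006.
- Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- Hazan, E. and Krauthgamer, R. How hard is it to approximate the best Nash equilibrium? *SIAM Journal on Computing*, 2011.
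- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Li, M., Kuhn, D., and Sutter, T. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.
- Liu, Z. and Xu, P. Linear mixture distributionally robust Markov decision processes. arXiv:2505.18044, 2025.
- Satheesh, A., Chen, Z., Huang, F., and Huang, H. Provably efficient algorithms for s- and non-rectangular robust MDPs with general parameterization. arXiv preprint, February 2026.
- Suilen, M. and Pérez, G. A. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
- Wang, J., Wang, M., and Yang, L. F. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
- Wang, Q., Zha, Y., Ho, C. P., and Petrik, M. Provable policy gradient for robust average-reward MDPs beyond rectangularity. *ICML*, 2025.
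- Wang, S. and Si, N. Non-rectangular average-reward robust MDPs: Optimal policies and their transient values. arXiv:2603.00945, 2026.
- Wiesemann, W., Kuhn, D., and Rustem, B. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

## Appendix A: Progress Lemmas

**Proof of Lemma 4.1.** We first define Markov kernels $K_i$ and an initial law $\mu_0$ on the countable set of probes. For words, $K_i$ appends $i$ and $\mu_0$ is concentrated on the empty word. For states, $K_i=P_i^\pi$ and $\mu_0=\rho$. In both cases,
$$\nu_wP_i^\pi=\sum_{w'}K_i(w,w')\nu_{w'},\qquad \rho=\sum_w\mu_0(w)\nu_w.$$
Put $K=\sum_i\xi_iK_i$, $K_*=\sum_i\xi^*_iK_i$, $v(w)=\nu_wV$ and $\bar r(w)=\nu_wr^\pi$. Then
$$v=\bar r+\gamma Kv,\qquad q_w(i)=\gamma(K_iv)(w).$$

Let $\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\mu_0K_*^t$. It satisfies
$$\mu=(1-\gamma)\mu_0+\gamma\mu K_*,\qquad \mu\bar r=J(\pi,\xi^*).\tag{2}$$
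Under $\mu$, a word has expected length $T-1$. Hence $\mu c=\bar c$ for both families. Since $b=\gamma K_*v-v+\bar r$, equation (2) gives
$$\mu b=-(1-\gamma)\mu_0v+\mu\bar r=J(\pi,\xi^*)-J(\pi,\xi).$$

For the second moment, let $\tilde v=v-\inf V$ and $z=\gamma K\tilde v$. Both take values in $[0,W]$. Moreover,
$$\tilde v-z=\bar r-(1-\gamma)\inf V\le1,$$
so $\tilde v^2-z^2\le2W$. Suppressing the argument $w$, we have $\ell(i)=\gamma K_i\tilde v-z$. By Jensen's inequality,
$$\ell(i)^2=(\gamma K_i\tilde v)^2-z^2-2z\ell(i)\le\gamma K_i(\tilde v^2)-z^2-2z\ell(i).$$
Averaging over $i\sim\xi^*$ gives $m\le\gamma K_*(\tilde v^2)-z^2+2Wb^-$. By (2), $\gamma\mu K_*(\tilde v^2)\le\mu(\tilde v^2)$. Therefore $\mu m\le2W+2W\mu b^-$. ∎

**Proof of Lemma 4.2.** Consider any probe $w$ and any admissible estimate $\hat q$. Put $\hat\ell(i)=\hat q(i)-\langle\xi,\hat q\rangle$. Then $\|\hat\ell-\ell_w\|_\infty\le\epsilon/32$, and both $\eta\|\hat\ell\|_\infty$ and $\eta\|\ell_w\|_\infty$ are at most $1/8$. Since $\langle\xi,\hat\ell\rangle=0$, the vector $y$ lies in $\Delta_d$.

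On $[-1/2,1/2]$, the function $\log(1-x)$ is 2-Lipschitz and at least $-x-x^2$. By (1), the update therefore lowers the divergence by at least
$$\sum_i\xi_i^*\log(1-\eta\hat\ell(i))\ \ge\ \psi(w):=-\eta b(w)-\eta^2m(w)-\frac{\eta\epsilon}{16}.$$
Let $\psi^+=\max\{\psi,0\}$. Considering the two signs of $b$ shows that
$$\psi^+\ge\eta b^--\eta^2m-\eta\epsilon/16.$$
By Lemma 4.1, $\bar b:=\mu b^-\ge\epsilon/2$. Using the second-moment bound and $2W\eta=\epsilon/8$,
$$\mu\psi^+\ge\eta\Big[\bar b-\frac\epsilon8(1+\bar b)-\frac\epsilon{16}\Big]\ge\eta\Big[\frac78\cdot\frac\epsilon2-\frac{3\epsilon}{16}\Big]=\frac{\epsilon^2}{64W}=\kappa\,\mu c.$$
Thus some probe satisfies $\psi^+(w)\ge\kappa c(w)>0$. For this probe, $\psi(w)\ge\kappa c(w)$. ∎

## Appendix B: Analysis of the Algorithm

**Proof of Theorem 5.1.** Visits correspond to sequences of probes of total cost at most $L$. Ending each word with a separator encodes such a sequence injectively as a string of length at most $L$ over $d+1$ symbols. This gives the count for word probes. The count for state probes is immediate.

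Fix $\xi^*\in\Xi$. Call a visit $(\xi,j)$ *on track* if
$$\mathrm{KL}(\xi^*\|\xi)\le\log d-\kappa j.$$
The root is on track by (1). Take an on-track visit with the largest $j$, and let $\pi$ be its policy.

Suppose that $J(\pi,\xi)\ge J(\pi,\xi^*)+\epsilon/2$, and let $w$ be given by Lemma 4.2. Applying that lemma with $\hat q=q_w$ gives $0\le\log d-\kappa(j+c(w))$, so $j+c(w)\le L$. The algorithm therefore visits the child for $w$. By the same lemma, this child is on track, contradicting the choice of $j$.

Hence $J(\pi,\xi)<F(\xi^*)+\epsilon/2$. Selecting by estimated values loses at most $\epsilon/32$, and the oracle error at the selected point is at most $\epsilon/4$. Thus $F(\hat\xi)\le F(\xi^*)+\frac{25}{32}\epsilon$. The comparator $\xi^*$ was arbitrary. ∎

**Proof of Lemma 6.1.** Let $G$ satisfy $\Pr(G=t)=(1-\gamma)\gamma^t$ for $t\ge0$. To estimate $q_w(i)$, start from $\rho$ and apply the kernels listed in $w$. Then apply $P_i^\pi$, followed by $G$ steps of $P^\pi_\xi$. At the final state $s$, output $\gamma Tr^\pi(s)$. This is unbiased, lies in $[0,T]$, and uses at most $L+T$ transitions in expectation.

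Similarly, the reward after $G$ steps of $P^\pi_\xi$ from $\rho$ is unbiased for $J(\pi,\xi)$. There are at most $(d+1)Q$ quantities to estimate. Apply Hoeffding's inequality to fresh samples, conditionally on the past, and take a union bound. It suffices to use $O(T^2\epsilon^{-2}\log(dQ/p))$ samples for each quantity. ∎

**Proof of Theorem 7.1.** For the discounted criterion, apply Theorem 5.1 with $W=T=H$ and the better of the two probe families.

For average rewards, choose $T=16H/\epsilon$. Write $P=P^\pi_\xi$ and substitute $r^\pi=g+h-Ph$ into the definition of $V^\pi_\xi$. This gives
$$V^\pi_\xi=Tg+h-(1-\gamma)\sum_{t\ge0}\gamma^tP^{t+1}h.$$
The subtracted term is an average of values of $h$, so $\|V^\pi_\xi-Tg\|_\infty\le H$. Consequently,
$$\operatorname{sp}(V^\pi_\xi)\le2H,\qquad |J(\pi,\xi)-g(\pi,\xi)|\le\epsilon/16.$$
An average-reward oracle with error $\epsilon/8$ is thus a discounted oracle with error $\epsilon/4$. Apply Theorem 5.1 with $W=2H$. Converting its guarantee back to average rewards costs another $\epsilon/8$. The budget $L$ is $O(H^2\epsilon^{-3}\log d)$ for word probes and $O(H\epsilon^{-2}\log d)$ for state probes. ∎

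## Appendix C: Lower Bound

### C.1 Parameters

Let $n=\lfloor\sqrt d\rfloor$ and $\zeta=2000\epsilon\le1/50$. Choose an odd integer $B\in[H/32,H/16]$. Set $N_{\max}=B$ for the discounted criterion and $N_{\max}=B/\zeta$ for average rewards. Let $N$ be the largest odd integer at most
$$\min\{N_{\max},\ \log S/\log n-2\}.$$
Since $S\ge n^4$, we have $N\ge1$ and
$$N\log n=\Omega\big(\min\{\log S,\ T_{\rm eff}\log d\}\big).\tag{3}$$
Finally, put
$$\delta=\frac{\zeta}{\sqrt{BN}},\qquad k=\Big\lfloor\frac{\log n}{8\delta^2}\Big\rfloor,\qquad u=\lceil n^{7/8}\rceil.$$
By taking $C$ large, we may assume that $H/\epsilon\le n^{1/200}$ and that $n$ exceeds any given absolute constant. In particular,
$$B,N,\delta^{-1}\le n^{1/100},\qquad \frac{\log n}{9\delta^2}\le k\le n^{1/50}\log n.$$
All $o(1)$ terms below are uniform in the other parameters as $n\to\infty$.

Basis kernels are indexed by pairs $(x,y)\in[n]^2$, called a row and a column. Any remaining indices receive weight zero. For a distribution $\xi$ on pairs, $\alpha$ and $\beta$ denote its row and column marginals.

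### C.2 A Polytope with Many Biased Points

For $M\in\{\pm1\}^{n\times n}$ and $\mathbf y\in[n]^N$, let
$$G(x,\mathbf y)=\operatorname{sign}\sum_{t=1}^NM_{xy_t}.$$
Let $\bar\Xi$ be the polytope of distributions $\xi$ satisfying
$$\Big|\sum_x\alpha_xG(x,\mathbf y)\Big|\le6\delta\sqrt N\quad\text{for all }\mathbf y\in[n]^N,\tag{4}$$
$$\|M\beta\|_\infty\le2\delta,\qquad \|M\beta\|_1\le2n^{3/4}.\tag{5}$$
For a $k$-subset $X\subset[n]$, let $\alpha_X$ be uniform on $X$ and define
$$\beta_X(y)\propto\Phi(y):=\prod_{x\in X}(1+\delta M_{xy}),\qquad \xi_X=\alpha_X\otimes\beta_X.$$
Call $X$ *good* if $\xi_X\in\bar\Xi$ and $(M\beta_X)_x\ge\delta/2$ for all $x\in X$.

**Lemma C.1.** For some $M$, at least half of all $k$-subsets are good.

*Proof.* Draw $M$ uniformly. By averaging, it suffices to show that each fixed $X$ is good with probability $1-o(1)$.

For fixed $\mathbf y$, the signs $G(x,\mathbf y)$ are symmetric and independent across $x$. By Hoeffding's inequality, (4) fails with probability at most $2n^Ne^{-18k\delta^2N}\le2n^{-N}$.

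The variables $\Phi(y)$ are independent, with mean 1 and second moment $(1+\delta^2)^k\le n^{1/8}$. Set
$$Z=\frac1n\sum_y\Phi(y),\qquad Z_x=\frac1n\sum_y\Phi(y)M_{xy}\quad(x\in X).$$
These have means $1$ and $\delta$, respectively, and variances at most $n^{-7/8}$. By Chebyshev's and Markov's inequalities, the bounds
$$|Z-1|\le\tfrac14,\qquad |Z_x-\delta|\le\tfrac\delta4\ \ (x\in X),\qquad \sum_y\Phi(y)^2\le\tfrac12n^{5/4}$$
all hold except with probability at most $16(1+k\delta^{-2})n^{-7/8}+2n^{-1/8}=o(1)$. On this event, $(M\beta_X)_x=Z_x/Z\in[\delta/2,2\delta]$ for $x\in X$, and $\|\beta_X\|_2^2\le n^{-3/4}$.

Condition on rows in $X$ satisfying these bounds. For each $x\notin X$, Hoeffding's inequality gives
$$\Pr\big(|(M\beta_X)_x|>n^{-1/4}\big)\le2e^{-n^{1/4}/2}.$$
Since $n^{-1/4}\le2\delta$ and $2\delta k\le n^{3/4}$, a union bound proves (5) with probability $1-o(1)$. ∎

Fix such an $M$ from now on.

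### C.3 The MDP

For odd $j=2i+1$, let $f_j(z)$ be the expected majority of $j$ independent signs with mean $z$. Differentiating the binomial tail gives
$$f_j'(z)=\lambda_j(1-z^2)^i,\qquad \lambda_j=j\,4^{-i}\binom{2i}{i}\in\big[\sqrt{j/2},\sqrt j\,\big].$$
The interval follows from the standard bounds $(4i+1)^{-1/2}\le4^{-i}\binom{2i}{i}\le(2i+1)^{-1/2}$. Since $f_j(0)=0$ and $1-iz^2\le(1-z^2)^i\le1$, integration gives
$$|f_j(z)|\le\sqrt j\,|z|,\qquad |f_j(z)-\lambda_jz|\le\tfrac16(\sqrt j\,|z|)^3.\tag{6}$$
Put $\Lambda=\lambda_B\lambda_N\delta\in[\zeta/2,\zeta]$.

The MDP has actions $\{0,1\}$, which do not affect transitions. Each step draws a fresh index $(x,y)\sim\xi$ and updates the state deterministically. Time is divided into epochs, each consisting of the following phases.

1. **Recording.** For $N$ steps, store the drawn columns to form $\mathbf y$.
2. **Rounds.** Perform $R=\lceil N/B\rceil$ rounds. A round begins with $B$ *voting* steps, which sum $G(x,\mathbf y)$ over the drawn rows. Let $\sigma$ be the sign of this sum. The round ends with $B$ *paying* steps.

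After an epoch, the process returns to its initial state $s_0$. Action $a$ earns $\frac12+\frac14(2\Lambda a-\sigma)$ at a paying step and $\frac12$ elsewhere.

The state stores the position in the epoch, the recorded columns, the current vote sum and the most recently drawn row. The number of states is at most
$$(N+2RB)(2B+1)n^{N+1}\le n^{N+2}\le S.$$

For $\theta\in[0,1]^n$, the policy $\pi_\theta$ plays 1 with probability $\theta_x$ at a paying state with stored row $x$. Elsewhere it plays 0. Its regularized rewards lie in $[0,1]$.

Write $A(\xi)=\mathbb E\sigma$. At each paying step, the stored row has law $\alpha$. Under either criterion, the value of $\pi_\theta$ is therefore
$$\frac12+\frac\omega4\Big(2\Lambda\langle\alpha,\theta\rangle+e(\theta,\xi)-A(\xi)\Big).\tag{7}$$
Here $\omega$ is the total weight of the paying steps. The entropy term satisfies $0\le e\le4\tau\le\Lambda/32$ and vanishes at $\theta=0$.

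For average rewards, $\omega=RB/(N+2RB)\ge1/3$. For discounted rewards, $N\le B$, and the first paying block gives
$$\omega\ge\gamma^{2B}(1-\gamma^B)\ge\tfrac78(1-e^{-1/32})\ge\tfrac1{40}.$$
Since $\Lambda\ge1000\epsilon$, in both cases
$$\omega\Lambda/16>\tfrac32\epsilon.\tag{8}$$

**Lemma C.2 (Amplification).** Let $U(\xi)$ index the $u$ largest entries of $\alpha$, with ties broken by a fixed rule. For every $\xi\in\bar\Xi$ and every good $X$,
$$A(\xi)\le\Lambda\Big(2\alpha(U(\xi))+\frac18\Big),\qquad A(\xi_X)\ge\frac7{16}\Lambda.$$

*Proof.* Put $z(\mathbf y)=\sum_x\alpha_xG(x,\mathbf y)$. Recorded columns and voting rows come from different steps, so
$$\mathbb E[\sigma\mid\mathbf y]=f_B(z(\mathbf y)),\qquad \mathbb Ez(\mathbf y)=\sum_x\alpha_xf_N((M\beta)_x).$$
Apply (6) to both identities, using (4) and (5). This gives
$$\Big|A(\xi)-\frac\Lambda\delta\,\alpha^\top M\beta\Big|\le\frac{(6\zeta)^3}{6}+\sqrt B\,\frac{(2\delta\sqrt N)^3}{6}\le38\zeta^3\le\frac\Lambda{16}.$$
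For good $X$, we have $\alpha_X^\top M\beta_X\ge\delta/2$, which proves the second claim. For the first, every entry of $\alpha$ outside $U(\xi)$ is at most $1/u$. By (5),
$$\alpha^\top M\beta\le2\delta\,\alpha(U(\xi))+\frac{2n^{3/4}}u\le\delta\Big(2\alpha(U(\xi))+\frac1{16}\Big).\qquad∎$$

**Lemma C.3 (Span).** Assumption 3.1 holds for all $\pi_\theta$ and $\xi\in\bar\Xi$, with span at most $7H/8$.

*Proof.* Let $g$ be the expected average reward over an epoch. Let $h(s)$ be the expected sum of $r^{\pi_\theta}-g$ from $s$ until the end of the current epoch. Then $h(s_0)=0$, so $g+h=r^{\pi_\theta}+P_\xi^{\pi_\theta}h$.

By (4) and (6), $|\mathbb E[\sigma\mid\mathbf y]|\le6\zeta$ for every $\mathbf y$. A round that has not yet begun therefore contributes at most
$$\tfrac B4\big(2\Lambda+\Lambda/32+6\zeta\big)\le3B\zeta$$
in absolute value to the expected sum of $r^{\pi_\theta}-\frac12$. A round in progress contributes at most $B/2$. Summing over a full epoch also gives $(N+2RB)|g-\frac12|\le3RB\zeta$. Since $RB\le N+B$ and $N\zeta\le B$,
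$$|h(s)|\le B/2+6RB\zeta\le7B.$$
Thus $\operatorname{sp}(h)\le14B\le7H/8$. ∎

### C.4 Hiding a Good Set

Define
$$\Theta_0=\Big\{\theta\in[0,1]^n:\sum_x\theta_x\le u\Big\},\qquad \Theta_X=\Big\{\theta\in\Theta_0:\langle\alpha_X,\theta\rangle\le\frac1{64}\Big\}.$$

**Lemma C.4.** If $X$ is uniform among good sets, then $\Pr(\theta\notin\Theta_X)\le n^{-k/2000}$ for every fixed $\theta\in\Theta_0$.

*Proof.* The set $U=\{x:\theta_x>1/128\}$ has size at most $128u\le256n^{7/8}$. If $\theta\notin\Theta_X$, then $|U\cap X|>k/128$. For a uniform $k$-subset, a union bound shows that this has probability at most $2^k(256n^{-1/8})^{k/128}$. Conditioning on goodness at most doubles the probability. The claim follows for large $n$. ∎

**Proof of Theorem 7.2.** Draw $X$ uniformly among good sets. In each case we define an instance depending on $X$, and a *reference oracle* independent of $X$. We attach at most $d$ vectors in $\Theta_0$, called *witnesses*, to each query. The reference answer will be valid for instance $X$ whenever these witnesses lie in $\Theta_X$. To an output $\hat\xi$ we attach the single witness $\mathbf 1_{U(\hat\xi)}$.

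*Case (a).* Take $\Xi=\bar\Xi$ and $\Pi=\{\pi_\theta:\theta\in\Theta_X\}$. The reference policy oracle returns a best response $\pi_\theta$ over $\Theta_0$, with witness $\theta$. If $\theta\in\Theta_X$, it is also a best response over $\Theta_X$. The convex oracle does not depend on $X$.

By (7) and Lemma C.2,
$$F(\xi_X)\le\frac12+\frac{\omega\Lambda}4\Big(\frac1{32}+\frac1{32}-\frac7{16}\Big)=\frac12-\frac{3\omega\Lambda}{32}.$$
Suppose that the output is feasible and its witness lies in $\Theta_X$. Using that witness as the policy parameter gives $F(\hat\xi)\ge\frac12-\omega\Lambda/32$. By (8), the output has error greater than $3\epsilon/2$.

*Case (b).* Let $\Pi$ contain only the policy with $\theta=0$. Take the uncertainty set
$$\Xi_X=\{\xi\in\bar\Xi:\langle\alpha,\theta\rangle\le1/64\ \text{ for all }\theta\in\Theta_X\}.$$
It contains $\xi_X$ and the set
$$\Xi_0=\{\xi\in\bar\Xi:\alpha(U)\le1/64\ \text{ for all }U\subset[n],\ |U|=u\}.$$
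The set $\Xi_0$ is nonempty, because the average of $\xi_X$ over good sets lies in $\bar\Xi$ and has all row probabilities at most $2/n$.

On a convex query $f$, the reference oracle returns a minimizer $\xi'$ over $\Xi_0$. The convex set $\mathcal D=\{\xi\in\bar\Xi:f(\xi)<f(\xi')\}$ misses the intersection of the finitely many halfspaces $\alpha(U)\le1/64$. By Helly's theorem in dimension at most $d-1$, it already misses the intersection of at most $d$ of them. Take their indicators $\mathbf 1_U$ as witnesses. If all lie in $\Theta_X$, then $\mathcal D\cap\Xi_X=\emptyset$, so $\xi'$ minimizes $f$ over $\Xi_X$. The policy oracle does not depend on $X$.

Suppose again that the output is feasible and its witness lies in $\Theta_X$. Its row mass on $U(\hat\xi)$ is then at most $1/64$. Lemma C.2 gives $A(\hat\xi)\le5\Lambda/32$, whereas $A(\xi_X)\ge14\Lambda/32$. By (7) and (8), the output has error greater than $3\epsilon/2$.

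*Counting calls.* In either case, let the oracle for instance $X$ give the reference answer whenever it is valid. Fix the random bits of an algorithm making at most $Q$ calls, and run it against the reference oracle for at most $Q$ calls. This determines at most $dQ+1$ witnesses, independently of $X$.

If all of them lie in $\Theta_X$, the run on instance $X$ is identical and does not return an $\epsilon$-minimizer. By Lemma C.4, the success probability is at most $(dQ+1)n^{-k/2000}$. The same bound holds after averaging over the random bits. Since $d\le n^3$ and $k$ exceeds any given absolute constant, success probability $1/2$ requires
$$\log Q=\Omega(k\log n)=\Omega\Big(\frac{BN\log^2n}{\zeta^2}\Big)=\Omega(\mathcal E),$$
where the last step uses (3). ∎

**Remark C.5 (Ergodic Instances).** The lower bound persists when all transition probabilities are positive. Mix each basis kernel with a sufficiently small uniform restart. In the original MDP every state reaches $s_0$, so the Poisson equation normalized by $h(s_0)=0$ is a nonsingular linear system. By compactness, values and biases change arbitrarily little, uniformly in $(\theta,\xi)$. The slack in (8) and Lemma C.3 absorbs the change, and the witness argument is unaffected.

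## Appendix D: Limitations and Future Work

Our results concern the min–max value and its worst-case kernel. They do not close the duality gap, and a best response to that kernel need not be a robust policy. The upper bound uses nonnegative mixture weights, so it does not cover general signed linear parameterizations. The average-reward result assumes a span bound for all policies in the class.

The lower bound counts oracle calls and does not address the running time on explicitly listed inputs. Its constants are large, and we do not claim that its policy classes satisfy the smoothness, Fisher non-degeneracy or uniqueness assumptions of Satheesh et al. (2026). We have not determined the optimal exponent when $d$ is small relative to $H/\epsilon$, or when $S<d^2$.
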